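\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Which learning rates can a posterior predictive check identify?\\[0.25em]
The sharp range in Gaussian linear models\\ and the size of the priors that attain it}}
\author{Claude}
\date{Autonomous unpublished manuscript}

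\begin{document}
\maketitle

\begin{abstract}
The posterior predictive check (PPC) selector of \citet{zafar2024} returns the smallest learning rate that passes a
log-likelihood check. \citet{le2026} proved that it is degenerate in the Gaussian linear model with a flat prior. This
paper determines how far that failure extends to proper priors. The working variance is fixed, the true noise variance
is $r$ times the working variance, and the coefficients are drawn from the prior, so the correct rate is $1/r$. The
dimension satisfies $d/n\to\gamma\le1$, and the grid of rates becomes dense. No sequence of priors makes the selector
consistent for a rate outside $[1-\gamma,1]$. Conversely, for $\gamma>0$, one sequence of Gaussian mixtures, built from
superposition codes, makes it consistent for \emph{every} rate in $(1-\gamma,1]$. Such priors are necessarily large. A
mixture of $e^{o(n)}$ log-concave distributions identifies at most one rate. For $1-\gamma<b<1$, the least number of
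log-concave components that identifies all of $[b,1]$ is $\exp\{nc_\gamma(b)+o(n)\}$, where
$2c_\gamma(b)=b-1-\log b+\gamma\log\{\gamma/(b-1+\gamma)\}$.
\end{abstract}

\section{Introduction}
A power posterior guards against misspecification by raising the likelihood to a learning rate $\eta$
\citep{bissiri2016,grunwald2017}. \citet{zafar2024} tune this rate by lowering it as far as a posterior predictive
check allows. \citet{le2026} showed that, in the Gaussian linear model with known variance and a flat prior, the
resulting $p$-value does not vary with $\eta$. A wrong working variance therefore goes uncorrected, although tempering
could correct it exactly. Le also observed that a ridge prior restores the dependence on $\eta$, attributed this
dependence to tension between prior and data, and cautioned that it need not make the selector reliable.

This leaves a definite question: \emph{is there any prior under which the selector recovers the rate that corrects the
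variance?} It is answered here for proper priors, with coefficients drawn from the prior, grids that become dense, and
$d/n\to\gamma\le1$. There are three results. (i) Only rates in $[1-\gamma,1]$ can be recovered, and recovering an
interval of rates determines the Bayes risk of the prior on that interval (Theorem \ref{thm:range}). (ii) A mixture of
subexponentially many log-concave distributions recovers at most one rate, and an interval $[b,1]$ requires
exponentially many components, with an explicit exponent (Theorem \ref{thm:size}). (iii) For $\gamma>0$, finite
Gaussian mixtures attain both the range $(1-\gamma,1]$ and the exponent (Theorem \ref{thm:code}). Thus Le's negative
conclusion under variance misspecification holds for every proper prior when $d=o(n)$, and this condition on the
dimension cannot be relaxed to any fixed positive ratio $d/n$.

The mechanism is a balance between noise and overfitting. With a fixed working variance the check compares the residual
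of the posterior mean with a threshold near $n$, so it is a form of the discrepancy principle of \citet{morozov1966}.
At the correct rate, the expected residual is $nr$ minus the Bayes risk. The risk must therefore be $n(r-1)$, and this
grows too quickly in $r$ for a log-concave prior. Steep risk curves are familiar for the superposition codes of
\citet{cover1972}; see \citet{merhav2010} and \citet{bustin2013}. The construction starts from these codes and modifies
them so that the posterior mean can be controlled at the incorrect rates.

\section{The selector and its target}
The working model is $y\sim N(X\beta,I_n)$, where $X\in\R^{n\times d}$ has rank $d$ and the working variance has been
scaled to one. The prior $\pi$ is proper and may depend on $n$, and $d/n\to\gamma\in[0,1]$. Let $\hat\beta_\eta$ be the
mean of $\pi_\eta(d\beta\mid y)\propto p(y\mid\beta)^\eta\pi(d\beta)$. The $p$-value $p(\eta)$ is the probability that
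$\log p(y^{\mathrm{rep}}\mid\beta)<\log p(y\mid\hat\beta_\eta)$, when $\beta\sim\pi_\eta(\cdot\mid y)$ and
$y^{\mathrm{rep}}\sim N(X\beta,I_n)$. Since $\norm{y^{\mathrm{rep}}-X\beta}^2\sim\chi^2_n$, the $p$-value and the
selector, in the form studied by \citet{le2026}, are
\begin{equation}\label{eq:selector}
p(\eta)=\Prob\big(\chi^2_n>\norm{y-X\hat\beta_\eta}^2\big),\qquad
\eta^\star=\min\{\eta\in\mathcal G_n:p(\eta)\ge\alpha\}.
\end{equation}
Here $\alpha\in(0,1)$ is fixed and $\min\emptyset=\infty$. The finite grids $\mathcal G_n$ become dense: each open
subinterval of $(0,\infty)$ meets $\mathcal G_n$ for all large $n$.

Let $\Prob_r$ be the law under which $\beta\sim\pi$ and $y\mid\beta\sim N(X\beta,rI_n)$. Under $\Prob_r$, the power
posterior at $\eta=1/r$ is the true conditional law of $\beta$. The rate $1/r$ is called \emph{identified} if
$\eta^\star\to1/r$ in $\Prob_r$-probability. The object of study is the set of rates identified by one sequence of
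priors.

Let $\theta,w\in\R^d$ be the coordinates of $X\beta$ and of the least-squares fit in an orthonormal basis of the column
space of $X$. The map $\beta\mapsto\theta$ is linear and invertible, so it preserves Gaussianity and log-concavity, and
$\pi$ will be regarded as a prior on $\theta$. Under $\Prob_r$, $w=\theta+\xi$, where $\theta$,
$\xi\sim N(0,rI_d)$ and the least-squares residual $\RSS\sim r\chi^2_{n-d}$ are independent. Write $t=1/\eta$, let
$\phi_t$ be the $N(0,tI_d)$ density, and put $m_t=\pi*\phi_t$. Let $a_t(w)$ and $e_t(w)$ be the means of $w-\theta$ and
$\norm{w-\theta}^2$ under the power posterior, and let $C_t(w)$ be its covariance matrix. Then
\begin{equation}\label{eq:basic}
a_t=-t\nabla\log m_t,\qquad \nabla a_t=I_d-C_t/t,\qquad
R_t:=\norm{y-X\hat\beta_{1/t}}^2=\RSS+\norm{a_t}^2 .
\end{equation}
The rate $1/t$ is accepted exactly when $R_t\le\chi^2_{n,1-\alpha}=n+O(\sqrt n)$.

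Let $J(v)=\E_v\norm{a_v}^2/v^2$ be the Fisher information of $m_v$. Since $a_v=\E_v[\xi\mid y]$, the Bayes risk is
\begin{equation}\label{eq:risk}
M(v):=\E_v\norm{X\hat\beta_{1/v}-X\beta}^2=dv-v^2J(v).
\end{equation}
In particular $J(v)\le d/v$. Also $J$ is non-increasing, because adding independent noise replaces the score by a
conditional expectation of it. Two further standard facts are the data-processing inequality and de Bruijn's identity
\citep{stam1959}: with $Z\sim N(0,I_d)$ independent of $\theta\sim\pi$,
\begin{gather}
\KL(m_r\,\|\,m_t)\le\tfrac d2\{r/t-1-\log(r/t)\},\label{eq:kl}\\
\E\log\frac{m_r(\theta+\sqrt r Z)}{m_{r'}(\theta+\sqrt{r'}Z)}=\frac12\int_r^{r'}J(v)\,dv.\label{eq:bruijn}
\end{gather}
In this form \eqref{eq:bruijn} needs no moments of $\pi$. Indeed, the derivative of $\log m_v(\theta+\sqrt vZ)$ in $v$
is $\{e_v-vd-\ip{\sqrt vZ}{a_v}\}/(2v^2)$, which is locally bounded in $L^1$ and has mean $-J(v)/2$.

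\section{A bound for every proper prior}
\begin{theorem}\label{thm:range}
For every sequence of proper priors and designs with $d/n\to\gamma\in[0,1]$:
\begin{enumerate}
\item[(i)] every identified rate lies in $[1-\gamma,1]$;
\item[(ii)] if $1/r$ is identified for all $r$ in an open interval, then $M(r)/n\to r-1$ throughout that interval.
\end{enumerate}
\end{theorem}

For a general prior, $R_t/n$ can develop jumps in $t$ as $n\to\infty$. The residual at $\eta^\star$ therefore cannot
simply be replaced by the residual at $1/r$. The next lemma makes the comparison. Put
\[
\kappa(r)=1-(1-\gamma)r,
\]
the limiting fraction of the threshold that remains after subtracting $\RSS$. By Helly's theorem, every subsequence has
a further subsequence along which $J/n$ converges pointwise on $(0,\infty)$.

\begin{lemma}\label{lem:balance}
Suppose $J/n\to j$ pointwise along a subsequence and $1/r$ is identified. Then $0\le\kappa(r)\le r^2j(r)$. If $j$ is
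continuous at $r$, then $r^2j(r)=\kappa(r)$.
\end{lemma}
\begin{proof}
Expectations are under $\Prob_r$, and $\kappa=\kappa(r)$.

\step{Rejection of smaller rates.} Let $\epsilon>0$, $t=(1+\epsilon)r$ and $t'=(1+\epsilon)t$. Jensen's inequality
under the power posterior gives
\[
\tfrac12(1/t-1/t')\,e_t\le\tfrac d2\log(t'/t)+\log(m_{t'}/m_t).
\]
The last term has mean $\KL(m_r\|m_t)-\KL(m_r\|m_{t'})\le\KL(m_r\|m_t)$. By \eqref{eq:kl} and
$(1+\epsilon)\log(1+\epsilon)\le\epsilon+\epsilon^2/2$,
\[
\E e_t\le td\,\frac{1+\epsilon}{\epsilon}\Big\{2\log(1+\epsilon)-\frac{\epsilon}{1+\epsilon}\Big\}\le(1+\epsilon)td .
\]
As $e_t=\norm{a_t}^2+\tr C_t$, both summands are integrable. Gaussian integration by parts and \eqref{eq:basic} give
$\E\ip\xi{a_t}=r(d-\E\tr C_t/t)$, while conditioning on $y$ gives $\E\ip\xi{a_t}=\E\ip{a_r}{a_t}$. Hence
\[
\E\norm{a_t}^2=\E e_t-td+\frac tr\,\E\ip{a_r}{a_t}\le\epsilon td+\tfrac12t^2J(r)+\tfrac12\E\norm{a_t}^2,
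\]
that is,
\begin{equation}\label{eq:mismatch}
\E\norm{a_t}^2\le t^2J(r)+2\epsilon td .
\end{equation}
Fix $t>r$ and choose grid points $1/t_n\to1/t$. They are rejected with probability tending to one, so
$\liminf\E\norm{a_{t_n}}^2/n\ge\kappa$. Applying \eqref{eq:mismatch} at $t_n$ and then letting $t\downarrow r$ yields
$\kappa\le r^2j(r)$.

\step{Acceptance of the selected rate.} There are $\delta_n\to0$ such that the event
\[
\big\{\,|1/\eta^\star-r|\le\delta_n,\ \ \norm{a_{1/\eta^\star}}^2\le n(\kappa+\delta_n)\,\big\}
\]
has probability tending to one. In particular $\kappa\ge0$. Set $\tilde t=1/\eta^\star$ on this event and $\tilde t=r$
elsewhere, and let $g=a_{\tilde t}(w)/\tilde t$. Since $\E\norm{a_r}^4\le\E\norm\xi^4=O(n^2)$, the exceptional event
contributes $o(n)$ to $\E\norm g^2$. Thus $\E\norm g^2\le n\kappa/r^2+o(n)$. As $g$ is a function of $y$,
\begin{equation}\label{eq:upper}
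\E\ip\xi g=\E\ip{a_r}g\le n\sqrt{\kappa j(r)}+o(n).
\end{equation}
Fix $\lambda>0$ and put $w'=w+\lambda\xi$, which has density $m_{r'}$ with $r'=(1+\lambda)^2r$. Let
$t_\pm=r\pm\delta_n$. Jensen's inequality, followed by the monotonicity of $t^{d/2}m_t$ in $t$, gives
\[
\lambda\ip\xi g+\frac{\lambda^2\norm\xi^2}{2\tilde t}\ \ge\ \log\frac{m_{\tilde t}(w)}{m_{\tilde t}(w')}
\ \ge\ \log\frac{m_{t_-}(w)}{m_{t_+}(w')}-\frac d2\log\frac{t_+}{t_-}.
\]
By \eqref{eq:kl} and \eqref{eq:bruijn}, the right-hand side has mean
\[
\frac12\int_r^{r'}J(v)\,dv-\KL(m_r\|m_{t_-})+\KL(m_{r'}\|m_{t_+})-o(n)\ \ge\ \lambda rJ(r')-o(n).
\]
Together with \eqref{eq:upper}, this gives $rj(r')\le\sqrt{\kappa j(r)}+\lambda/2$. If $j$ is continuous at $r$, letting
$\lambda\downarrow0$ shows that $r^2j(r)\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Let $j$ be any subsequential limit of $J/n$. At an identified rate, Lemma \ref{lem:balance} gives
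$0\le\kappa(r)\le r^2j(r)\le\gamma r$, which is (i). In (ii), $j(r)=\kappa(r)/r^2$ at all continuity points of $j$ in
the interval. These are dense and $j$ is monotone, so the equality holds throughout the interval. By \eqref{eq:risk},
$M(r)/n\to\gamma r-\kappa(r)=r-1$.
\end{proof}

\begin{corollary}[low dimension]\label{cor:low}
If $d=o(n)$, no sequence of proper priors identifies any rate $1/r$ with $r\ne1$.
\end{corollary}

\section{Log-concave components: an exponential lower bound}
Log-concave distributions may be supported on affine subspaces here, so point masses are included. For $\gamma>0$ and
$1-\gamma<b<1$, define
\begin{equation}\label{eq:s}
c_\gamma(b)=\frac12\Big\{b-1-\log b+\gamma\log\frac{\gamma}{b-1+\gamma}\Big\},\qquad
s(r)=\frac{\gamma r^2}{\kappa(r)},\qquad A=s(1/b)-1/b .
\end{equation}

\begin{theorem}\label{thm:size}
Suppose the prior is a mixture of $N_n$ log-concave distributions, with arbitrary weights.
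\begin{enumerate}
\item[(i)] If $\log N_n=o(n)$, at most one rate is identified.
\item[(ii)] If $\gamma>0$, $1-\gamma<b<1$ and every rate in $(b,1)$ is identified, then
$\liminf n^{-1}\log N_n\ge c_\gamma(b)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H_v=-\nabla^2\log m_v=I_d/v-C_v/v^2$. The classical identities for Fisher information along the heat flow
\citep[see][]{villani2000} are
\begin{equation}\label{eq:heat}
J(v)=\E_v\tr H_v,\qquad J'(v)=-\E_v\tr H_v^2 .
\end{equation}
For a log-concave prior, $m_v$ is log-concave \citep{prekopa1973}, so $0\preceq H_v\preceq I_d/v$ and
$J'(v)\ge-J(v)/v$.

Let $S$ be the mixture label, and let $\bar J$ be the weighted average of the functions $J$ of the components. By the
preceding paragraph, $\bar J(v)$ is non-increasing and $v\bar J(v)$ is non-decreasing. Revealing $S$ cannot increase the
Bayes risk, so $J\le\bar J\le d/v$ by \eqref{eq:risk}. Apply \eqref{eq:bruijn} to the mixture and to each component. With
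$I$ denoting mutual information, this gives, for $r<r'$,
\begin{equation}\label{eq:label}
\frac12\int_r^{r'}(\bar J-J)\,dv=I(S;\theta+\sqrt rZ)-I(S;\theta+\sqrt{r'}Z)\le\log N_n .
\end{equation}
Pass to a subsequence that attains $\liminf n^{-1}\log N_n$ and along which $J/n\to j$ and $\bar J/n\to\bar\jmath$. The
two monotonicity properties make $\bar\jmath$ continuous.

In case (i), \eqref{eq:label} gives $j=\bar\jmath$ almost everywhere, and hence everywhere because $j$ is monotone. By
Lemma \ref{lem:balance}, every identified rate solves
\[
r\bar\jmath(r)=1/r-(1-\gamma).
\]
The left side is non-decreasing and the right side is strictly decreasing, so there is at most one solution.

In case (ii), Theorem \ref{thm:range} gives $j(r)=\kappa(r)/r^2=\gamma/s(r)$ for $1<r<1/b$. For $v>r$,
$v\bar\jmath(v)\ge r\bar\jmath(r)\ge rj(r)$. Letting $r\downarrow1$ shows that $\bar\jmath(v)\ge\gamma/v$ for all $v>1$.
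Next, \eqref{eq:heat} and the Cauchy--Schwarz inequality give $(d/J)'\ge1$ for the mixture. Integrating from $r$ to $v$,
passing to the limit and letting $r\uparrow1/b$ shows that $j(v)\le\gamma/(v+A)$ for $v\ge1/b$. By \eqref{eq:label} and
Fatou's lemma,
\[
\liminf\frac{2\log N_n}{n}\ge\int_1^{1/b}\frac{v-1}{v^2}\,dv+\gamma\int_{1/b}^\infty\Big(\frac1v-\frac1{v+A}\Big)dv
=b-1-\log b+\gamma\log(1+bA).
\]
Finally, $1+bA=b\,s(1/b)=\gamma/(b-1+\gamma)$.
\end{proof}

Part (i) covers Gaussian, Laplace and elastic-net priors and uniform priors on convex bodies. It also covers sparse
priors with at most $o(n)$ non-zero coefficients that are log-concave given the support, and mixtures of any of these
over $e^{o(n)}$ hyperparameter values.

\begin{remark}[the ridge prior]
One identified rate does occur. If $d=n$ and $\theta\sim N(0,\nu I_n)$, then $R_{1/\eta}=\norm w^2/(1+\eta\nu)^2$, so
$\eta^\star\to(\sqrt{r+\nu}-1)/\nu$ for $r\ge1$. This limit increases with the noise, while the correct rate decreases.
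The two curves cross once, at $r^2-r=\nu$.
\end{remark}

\section{Gaussian mixtures that attain both bounds}
\begin{theorem}\label{thm:code}
Let $d/n\to\gamma\in(0,1]$ and $1-\gamma<b<1$. There is a sequence of priors, each a mixture of at most
$\exp\{nc_\gamma(b)+o(n)\}$ non-degenerate Gaussian distributions, such that for every $\delta>0$,
\begin{equation}\label{eq:stepfn}
\sup_{1\le r\le1/b}\Prob_r\Big[\sup_{\eta>0:\,|1/\eta-r|\ge\delta}\big|\,p(\eta)-\mathbf 1\{\eta>1/r\}\big|>\delta\Big]\to0 .
\end{equation}
The priors do not depend on $r$, $\alpha$ or the grids, and they identify every rate in $[b,1]$.
\end{theorem}

The $p$-value, which is constant in $\eta$ under the flat prior, thus becomes a unit step located at the correct rate.

\begin{proof}
Fix $\delta>0$. The main task is to find $\Delta>0$ and a random prior such that, uniformly in $r\in[1,1/b]$ and with
probability $1-O(d^{-2})$ over the prior and the data,
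\begin{equation}\label{eq:goal}
R_t\le(1-\Delta)n\ \text{ for all }0<t\le r-\delta,\qquad R_t\ge(1+\Delta)n\ \text{ for all }t\ge r+\delta .
\end{equation}
The prior has two parameters, an integer $K$ and a number $\epsilon>0$. They are chosen in Step 5 and do not depend on
$n$. All error terms below are uniform in $r$ and in the stated range of $t$.

\step{Step 1: the prior.} On $[1,1/b]$, the function $s(r)-r=r(r-1)/\kappa(r)$ increases strictly from $0$ to $A$. Let
$u:[0,A]\to[1,1/b]$ be its inverse, and set
\[
\rho(\tau)=\frac12\int_\tau^A\frac{dx}{x+u(x)},\qquad h=\frac AK,\qquad \tau_k=A-kh\quad(0\le k\le K).
\]
The substitution $x=s(v)-v$ gives
\begin{equation}\label{eq:rate}
\gamma\rho(0)=\frac\gamma2\log s(1/b)-\frac12\int_1^{1/b}\frac{\kappa(v)}{v^2}\,dv=c_\gamma(b).
\end{equation}
Take a rooted tree of depth $K$ in which every node of depth $k-1$ has
$\lceil e^{d\{\rho(\tau_k)-\rho(\tau_{k-1})\}}\rceil$ children. The number $L_k$ of nodes of depth $k$ satisfies
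$e^{d\rho(\tau_k)}\le L_k\le2^Ke^{d\rho(\tau_k)}$. Attach independent $N(0,hI_d)$ vectors to the edges. For a node $z$,
let $|z|$ be its depth and $\mu_z$ the sum of the vectors between the root and $z$. Fix an integer $B\ge A+1/b+1$ and
let $\mathcal X=\{1/d,2/d,\dots,B\}$. The prior is
\begin{equation}\label{eq:prior}
\pi\ \propto\ \frac1{L_K}\sum_{|z|=K}N(\mu_z,d^{-1}I_d)
\ +\ \sum_{k=0}^K\frac{e^{-(k+1)\epsilon d}}{L_k|\mathcal X|}\sum_{|z|=k}\ \sum_{x\in\mathcal X}N(\mu_z,xI_d).
\end{equation}
Call the components of the first sum \emph{main} and the others \emph{auxiliary}. The auxiliary components have total
mass $O(e^{-\epsilon d})$. Their role is to outweigh the wrong leaves in the power posterior when $t\ne r$.

\step{Step 2: a typical event.} At a cost of $O(e^{-\epsilon d})$ in probability, assume that $\theta$ is drawn from a
main component. Its leaf is uniform and independent of the edge vectors. Let $z_0,\dots,z_K$ be the path from the root
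to this leaf, and put $w_k=w-\mu_{z_k}$, so that $w_0=w$. A node off the path \emph{branches at $k$} if $z_k$ is its
deepest ancestor on the path. Let $\mathcal F$ be generated by the path, its edge vectors and $w$. Fix
$\zeta\in(0,1/2)$ with $(1-2\zeta)^2(1+A)>1$, and put
\[
\mathcal H=\{\vartheta:\ip w\vartheta>2\zeta\norm w^2\},\qquad
c_0=\tfrac13\min\{\rho((1-\zeta)A),\ \zeta^2/(4B)\}.
\]
The following statements hold together with probability $1-O(d^{-2})$.
\begin{enumerate}
\item[(a)] $|\ip{w_k}{w_l}/d-r-\min(\tau_k,\tau_l)|\le d^{-1/4}$ for all $k,l$, and $|\RSS-r(n-d)|\le n^{3/4}$.
\item[(b)] $\int\norm{w-\vartheta}^2\pi(d\vartheta)\le6Bd$.
\item[(c)] $\pi(\mathcal H)\le e^{-c_0d}$.
\item[(d)] For all $0\le k<l\le K$ and all $v>0$,
\[
\frac1{L_l}\sum_{|z|=l,\ z\text{ branches at }k}\phi_v(w-\mu_z)\ \le\ \frac{d^3}{L_k}\,\phi_{v+(l-k)h}(w_k).
\]
\end{enumerate}

Statement (a) follows from Bernstein's inequality for sums of products of Gaussian variables. For large $d$ it implies
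$d\le\norm w^2\le Bd$.

For (b), each $\norm{\mu_z}^2/d$ has mean at most $A$ and fourth central moment $O(d^{-2})$. By convexity, the same is
true of their average under the prior weights, which are deterministic. This average is therefore at most $A+1$ with
probability $1-O(d^{-2})$. Then $\int\norm\vartheta^2\pi(d\vartheta)\le2Bd$, and (b) follows.

For (c), let $k_0=\lceil\zeta K\rceil$. The components in the subtree rooted at $z_{k_0}$ have mass at most
$1/L_{k_0}\le e^{-3c_0d}$. Any other component, averaged conditionally on $\mathcal F$, is $N(\mu_{z_k},vI_d)$ for some
$k<\zeta K$ and $v\le2B$. On (a), for large $d$,
\[
\ip w{\mu_{z_k}}=\ip{w_0}{w_0-w_k}\le d(\zeta A+2d^{-1/4})\le\zeta\norm w^2 .
\]
The averaged component thus gives $\mathcal H$ mass at most $\exp\{-\zeta^2\norm w^2/(4B)\}\le e^{-3c_0d}$. Markov's
inequality proves (c).

For (d), let $Q\le L_l/L_k$ be the number of nodes in the sum. Given $\mathcal F$, each $w-\mu_z$ has law
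$N(w_k,(l-k)hI_d)$. Let $U_z$ be the conditional distribution function of $\norm{w-\mu_z}$, evaluated at that norm. The
$U_z$ are uniform on $(0,1)$, though dependent. With probability at least $1-d^{-2}$ they all exceed $1/(Qd^2)$, and
\[
\E\sum_zU_z^{-1}\mathbf 1\{U_z>1/(Qd^2)\}=Q\log(Qd^2)=O(Qd).
\]
Hence $\sum_zU_z^{-1}\le Qd^3$ with probability $1-O(d^{-2})$. This event does not involve $v$. For every $v$,
$\phi_v(w-\mu_z)=f_v(U_z)$ with $f_v$ positive and decreasing, so
\[
\phi_v(w-\mu_z)\le U_z^{-1}\int_0^1f_v=U_z^{-1}\phi_{v+(l-k)h}(w_k).
\]
Summing over $z$ proves (d).

From now on assume (a)--(d). The power posterior reweights $\pi$ by a decreasing function of $\norm{w-\vartheta}^2$, so
(b) gives $e_t\le6Bd$ for every $t$. By the Cauchy--Schwarz inequality, any part of the posterior with exponentially
small mass contributes $o(1)$ in norm to $a_t$.

\step{Step 3: very small learning rates.} By Jensen's inequality and (b), the density of the power posterior with
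respect to $\pi$ is at most $e^{3Bd/t}$. Let $T=6B/c_0$, which depends on neither $K$ nor $\epsilon$ and exceeds $1/b$.
For $t\ge T$, (c) shows that $\mathcal H$ has posterior mass at most $e^{-c_0d/2}$. Outside $\mathcal H$,
$\ip w{w-\vartheta}\ge(1-2\zeta)\norm w^2$. Thus $\norm{a_t}\ge(1-2\zeta)\norm w-o(1)$, and since $r\ge1$,
\begin{equation}\label{eq:larget}
\inf_{t\ge T}R_t/n\ \ge\ 1+\gamma\{(1-2\zeta)^2(1+A)-1\}-o(1).
\end{equation}
The expression in braces is positive by the choice of $\zeta$.

\step{Step 4: a maximisation problem.} For $\sigma>0$, let $\psi(v,\sigma)=(2\pi v)^{-1/2}e^{-\sigma/(2v)}$, extended
continuously by $\psi(0,\sigma)=0$. Then $\phi_v(w_k)=\psi(v,\norm{w_k}^2/d)^d$. For $(t,r)\in[0,T]\times[1,1/b]$,
consider
\[
G(\tau,v)=e^{-\rho(\tau)}\psi(v,r+\tau),\qquad 0\le\tau\le A,\quad t\le v\le t+B .
\]
For fixed $\tau$ the unique best $v$ is $\max(t,r+\tau)$. After this substitution, $\log G$ has derivative
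\[
\frac1{2\{\tau+u(\tau)\}}-\frac1{2\max(t,r+\tau)}
\]
in $\tau$. Its sign is that of $\max(t-\tau,r)-u(\tau)$, a strictly decreasing function of $\tau$. So $G$ has a unique
maximiser $(\tau^*,v^*)$, and $v^*\ge1$.

If $t\le s(r)$, the derivative vanishes at $\tau^*=s(r)-r$, and $v^*=s(r)$. If $t>s(r)$, the derivative is positive at
$s(r)-r$. Then either $\tau^*=s(r)-r=A$, or else $\tau^*>s(r)-r$ and $t-\tau^*\ge u(\tau^*)>r$. In both cases
$\tau^*>0$ and $v^*=t$. Since $(1-\gamma)r+\gamma r^2/s(r)=1$,
\begin{equation}\label{eq:Lambda}
\Lambda(t,r):=(1-\gamma)r+\frac{\gamma t^2(r+\tau^*)}{(v^*)^2}=
\begin{cases}1+\gamma(t^2-r^2)/s(r),&t\le s(r),\\[2pt] r+\gamma\tau^*,&t>s(r).\end{cases}
\end{equation}
As $s(r)\ge r\ge1$, the sign of $\Lambda-1$ is the sign of $t-r$.

Compactness and uniqueness of the maximiser have two consequences. First, $\Lambda$ is continuous, so $|\Lambda-1|$ is
bounded away from zero on $\{|t-r|\ge\delta\}$. Second, for each $\omega\in(0,1/2)$ there is $\omega'>0$, the same for
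all $(t,r)$, such that
\begin{equation}\label{eq:separate}
G(\tau,v)\le G(\tau^*,v^*)-\omega'\quad\text{whenever}\quad|\tau-\tau^*|+|v-v^*|>\omega .
\end{equation}
Nothing in this step depends on $K$ or $\epsilon$.

\step{Step 5: the remaining learning rates.} Let $0<t\le T$ and $|t-r|\ge\delta$. In the power posterior, a component
$N(\mu,xI_d)$ has its weight in \eqref{eq:prior} multiplied by $\phi_{t+x}(w-\mu)$. Within that component, the
posterior mean of $w-\theta$ is $t(w-\mu)/(t+x)$. Put
\[
\Psi_k=e^{-\rho(\tau_k)}\max_{v\ge t}\psi(v,\norm{w_k}^2/d).
\]
For $k<K$, three groups of unnormalised posterior weights are compared.
\begin{itemize}
\item The auxiliary components at $z_k$ have total weight at least $\Psi_k^d\,e^{-(k+1)\epsilon d-o(d)}$. Indeed, the
maximising $v$ is at least $1/2$ and lies within $1/d$ of $t+\mathcal X$.
\item The auxiliary components that branch at $k$ have depth at least $k+1$. By (d), their total weight is at most
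$\Psi_k^d\,e^{-(k+2)\epsilon d+o(d)}$.
\item By (d), the main components that branch at $k$ have total weight at most
$d^3L_k^{-1}\phi_{t+\tau_k+1/d}(w_k)$. The variance $t+\tau_k\in[h,T+A]$ differs from the optimal value
$\max(t,r+\tau_k)$ by at least $\min(h,\delta)$. By (a) and compactness, the weight is at most
$\Psi_k^d\,e^{-\Gamma d+o(d)}$, where $\Gamma>0$ may depend on $K$ and $\delta$ but not on $\epsilon$, $t$ or $r$.
\end{itemize}
If $(K+1)\epsilon<\Gamma$, the first group outweighs the other two exponentially. All components off the path then have
exponentially small total posterior mass.

There are $O(d)$ components on the path, including the main one at $z_K$. The function $\psi$ is uniformly continuous
on $[0,T+B]\times[1/2,B]$. So the $d$th root of the weight of a component on the path, with depth $k$ and variance $x$,
lies between
\[
e^{-(K+1)\epsilon}G(\tau_k,t+x)-o(1)\qquad\text{and}\qquad G(\tau_k,t+x)+o(1).
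\]
Given $\omega$, choose $K$ so large that, for large $d$ and all $(t,r)$, some $G(\tau_k,t+x)$ is within $\omega'/3$ of
$G(\tau^*,v^*)$. Then choose $\epsilon$ with $(K+1)\epsilon<\min(\Gamma,\omega'/3)$. Since $G\le1$,
\eqref{eq:separate} shows that all but an exponentially small part of the posterior lies on path components with
$|\tau_k-\tau^*|+|t+x-v^*|\le\omega$.

For two such components, indexed by $(k,x)$ and $(l,x')$, statement (a) gives
\[
\frac1d\Big\langle\frac{t\,w_k}{t+x},\frac{t\,w_l}{t+x'}\Big\rangle=\frac{t^2(r+\tau^*)}{(v^*)^2}+O(\omega)+o(1),
\]
where the constant in $O(\omega)$ depends only on $T$ and $B$. Up to $o(1)$, the vector $a_t$ is a convex combination of
these vectors. Expanding its squared norm gives
\[
R_t/n=\Lambda(t,r)+O(\omega)+o(1).
\]
For $\omega$ small enough, this and \eqref{eq:larget} prove \eqref{eq:goal}.

\step{Step 6: a deterministic prior for all $r$.} Take a net of $O(n)$ points with spacing at most $1/n$ in $[1,1/b]$.
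Sum over the net the conditional probabilities, given the edge vectors, that \eqref{eq:goal} fails. The sum has mean
$O(1/n)$, so it is $O(1/n)$ for some realisation of the edge vectors. Fix that realisation. If $|r-r'|\le1/n$, Pinsker's
inequality bounds the total variation distance between $\Prob_r$ and $\Prob_{r'}$ by $O(n^{-1/2})$. Hence
\eqref{eq:goal} holds, with $2\delta$ in place of $\delta$, with $\Prob_r$-probability tending to one uniformly in
$r\in[1,1/b]$. On that event, $p(1/t)$ differs from $\mathbf 1\{t<r\}$ by at most
$\Prob(|\chi^2_n-n|\ge\Delta n)\to0$ whenever $|t-r|\ge2\delta$.

The prior has at most $(K+2)Bd\,2^Ke^{d\rho(0)}$ components, which is $\exp\{nc_\gamma(b)+o(n)\}$ by \eqref{eq:rate}.
Letting $\delta$ decrease to zero slowly enough with $n$ preserves this count and gives \eqref{eq:stepfn}. As the grids
become dense, \eqref{eq:stepfn} implies that $\eta^\star\to1/r$ in $\Prob_r$-probability.
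\end{proof}

\begin{corollary}[the exact range]\label{cor:exact}
Let $d/n\to\gamma\in(0,1]$. One sequence of finite Gaussian mixtures identifies every rate in $(1-\gamma,1]$. If
$d=\gamma n+O(\sqrt n)$, no sequence of proper priors identifies any other rate.
\end{corollary}
\begin{proof}
For the first claim, let $b$ decrease to $1-\gamma$ slowly enough with $n$ in Theorem \ref{thm:code}, using the
uniformity in \eqref{eq:stepfn}. For the second, Theorem \ref{thm:range} leaves only $1/r=1-\gamma$ with $\gamma<1$. In
that case $\RSS$ is asymptotically normal, with mean $n+O(\sqrt n)$ and standard deviation of order $\sqrt n$. It
exceeds $\chi^2_{n,1-\alpha}$ with probability bounded away from zero, and then every rate is rejected.
\end{proof}

\section{Implications for screening, and discussion}
\paragraph{Screening a prior.} Table \ref{tab:c} evaluates the exponent. With $d=n$, identifying every rate between
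$0.1$ and $1$ takes roughly $e^{1.85n}$ log-concave components. With $d=n/5$, no rate below $0.8$ can be identified at
all. Theorem \ref{thm:range} also supplies a necessary condition that involves no observed data: $M(r)/n$ must approach
$r-1$ across the variance ratios of interest. This can be examined by simulation from the prior.

\begin{table}[!htbp]\centering
\begin{tabular}{lcccc}
\toprule
&$b=0.9$&$b=0.75$&$b=0.6$&$b=0.1$\\
\midrule
$\gamma=0.2$&0.072&--&--&--\\
$\gamma=0.5$&0.058&0.192&0.458&--\\
$\gamma=1$&0.055&0.163&0.311&1.853\\
\bottomrule
\end{tabular}
\caption{The exponent $c_\gamma(b)$ from \eqref{eq:s}. A dash means that no sequence of proper priors identifies all of
$[b,1]$.}\label{tab:c}
\end{table}

\paragraph{Relation to earlier results.} The closest work is \citet{le2026}, which treats flat and reference priors
exactly and comments on ridge priors. Corollary \ref{cor:low} is the counterpart, for all proper priors, of its
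two-sided non-identifiability result. Theorem \ref{thm:code} shows that the check can recover the degree of
misspecification when $d$ is proportional to $n$. \citet{ray2026} study power posteriors with data-driven rates in fixed
dimension, motivated by cross-validation. \citet{cheng2026} relate training error in overparameterised Bayesian linear
models to the Fisher information of the prior.

The tools come from information theory. Identity \eqref{eq:label} is a standard use of the link between mutual
information and Bayes risk \citep{stam1959,guo2005}, and \citet{verdu2010} relates mismatched estimation to relative
entropy. The main components of \eqref{eq:prior} form a superposition code with many thin layers, as in the broadcast
approach of \citet{shamai2003}. The risk of such codes at the correct noise level is due to \citet{merhav2010} and
\citet{bustin2013}. The latter also show that these codes maximise the rate under risk constraints, by a comparison
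with Gaussian risk curves similar to the one in Theorem \ref{thm:size}(ii). \citet{huleihel2014} analyse mismatched
estimation for random codes, and grouping leaves by branching depth is customary for the tree model of
\citet{derrida1985}. The additions made here are Lemma \ref{lem:balance}, which handles an arbitrary prior at a
data-dependent rate; the auxiliary components, which control the posterior mean uniformly over rates bounded away from
the correct one; and the resulting sharp range and exponent.

\paragraph{Scope and limitations.} The results concern Gaussian noise, a fixed working variance and $d\le n$.
Probabilities average over coefficients drawn from the prior, and identification refers to convergence of the selected
rate. Algorithm 1 of \citet{zafar2024} is written as minimising the $p$-value among accepted rates. This agrees with
\eqref{eq:selector} when $p$ is strictly increasing, and only \eqref{eq:selector} is analysed here. Theorem
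\ref{thm:code} is an existence result with no rate of convergence, and its priors are not proposed for data analysis.
By Theorem \ref{thm:size}, however, no mixture of log-concave priors with a smaller exponent identifies the same
interval.

\end{document}
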